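\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\UCB}{\mathsf{UCB}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{A short proof of the regret bounds for Variance-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst samples sequentially from several groups with unknown variances, and wants the variances of the resulting mean estimators to have a small $p$-norm. Aznag, Cummings, and Elmachtoub (2025) bound the regret of the Variance-UCB algorithm for this problem, for every $p\in[1,\infty]$, every confidence procedure, and every admissible confidence width. Their proof iterates a potential function to a fixed point and controls a multivariate Taylor remainder of order three.

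We give an elementary, self-contained proof of these bounds with the same leading constants. Comparing two indices at the last selection of a group gives one inequality per group. Averaging it settles $p=\infty$. Multiplying it by the group's relative surplus before averaging settles finite $p$. The argument makes the $1+o(1)$ factors explicit. For finite $p$, it also removes one of the two leading error terms and does not use convexity of the width.
\end{abstract}

\section{Introduction}

When one sampling budget is shared by several groups, the way it is divided determines how well each group is measured. Noisy groups need more observations. In a survey, a clinical trial, or an online experiment, however, the noise levels become known only as the data arrive, so the division has to be learned while the budget is being spent.

\citet{ACE25} study this problem with $G$ groups, unknown variances $\sigma_g^2$, and a budget of $T$ samples. An allocation $\bs n$ is scored by the $p$-norm of $(\sigma_g^2/n_g)_{g\in[G]}$, and regret is the expected relative excess of this score over its minimum. Their algorithm, Variance-UCB, allocates samples using upper confidence bounds on the $\sigma_g$. Their main result (Theorems 4.1 and 4.2 of that paper) states that, as $T\to\infty$,
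\begin{align}
\Reg_{\infty,T}&\le T\,\mathbb P(\A^{\sf c})+(1+o(1))\Big(\bar w_\infty+\frac GT\Big),\label{eq:target-inf}\\
\Reg_{p,T}&\le T\,\mathbb P(\A^{\sf c})+\frac{p+1}{2}(1+o(1))\Big(\bar w_p^{\,2}+\frac GT\Big),\qquad 1\le p<\infty.\label{eq:target-fin}
\end{align}
Here $\A$ is the event that the confidence bounds are valid and stay within a prescribed width, and $\bar w_p$ measures that width at the optimal allocation. Both are defined in Section~\ref{sec:regret}. The purpose of this paper is to prove \eqref{eq:target-inf} and \eqref{eq:target-fin} by a short direct argument.

\subsection{Our contributions}

\begin{itemize}
\item \textbf{An elementary proof for every norm.} Section~\ref{sec:proofs} contains the whole proof, including the computation of the benchmark. Its only tools are convexity and Taylor's theorem in one variable. Table~\ref{tab:comparison} shows what replaces each part of the original argument.

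\item \textbf{Explicit finite-horizon bounds.} We express both $1+o(1)$ factors through a single deterministic number $\beta_T$. The bounds therefore apply directly to widths that depend on $T$, as the widths used in applications do.

\item \textbf{A stronger bound for finite $p$.} The quantity $\bar w_p^{\,2}$ in \eqref{eq:target-fin} is a sum $w_{1,p}^2+w_{2,p}^2$, whose first term pays for the under-sampled groups. We show that this term can be deleted, and that $G/T$ can be replaced by $o(G/T)$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{p{3.4cm}p{6.2cm}p{4.9cm}}
\toprule
Task & \citet{ACE25} & This paper\\
\midrule
Coarse bound on under-sampling & A bound tending to $1/2$ (their Lemma 6.1) & A bound tending to $0$, in one line (Lemma~\ref{lem:key})\\
\addlinespace
Sharp bound on under-sampling & A potential function, its iterates, their limit, and derivative estimates (their Lemmas 6.2--6.4 and Appendix C.1) & The chord inequality \eqref{eq:chord}, needed only for $p=\infty$\\
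\addlinespace
Squared allocation error & Separate upper and lower bounds for each group (their Lemmas 6.3--6.5 and Proposition 6.2) & The identity \eqref{eq:cov}\\
\addlinespace
Curvature of the objective & Mixed partial derivatives up to order three (their Appendix C.2) & The scalar inequality \eqref{eq:taylor}\\
\bottomrule
\end{tabular}
\caption{The two proofs side by side. Both start from the same comparison of indices.}
\label{tab:comparison}
\end{table}

\subsection{Related work}

Adaptive allocation for estimating several means uniformly well was studied by \citet{AGS10}, who use forced exploration, and by \citet{CLGMA11}, who use upper confidence bounds. Both papers measure the largest mean squared error. \citet{CM11} and \citet{CMA15} analyze an optimistic rule for stratified Monte Carlo sampling, whose objective is a weighted form of the case $p=1$. \citet{SJG19} extend the optimistic approach to a general class of max-type objectives.

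General $p$-norms and Variance-UCB appear in \citet{ACE23}, and the formulation with arbitrary widths is due to \citet{ACE25}. More recently, \citet{ACE26} prove lower bounds for $p=\infty$ and compare them with \eqref{eq:target-inf}, which they invoke as a known result. \citet{PK26} give upper bounds for different algorithms, of explore-then-commit type, together with lower bounds. We know of no proof of \eqref{eq:target-inf}--\eqref{eq:target-fin} for arbitrary admissible widths other than the original one.

Our argument is closest to \citet{CLGMA11} and \citet{ACE25}, and it borrows three ideas from that line of work: comparing indices at the last selection of a group, using an over-sampled group to obtain a coarse bound, and summing the comparison over groups. In particular, Lemma~\ref{lem:key} is a rearrangement of the structural inequality in Appendix C.1 of \citet{ACE25}, and we prove it in full. Their fixed-point estimate also ends by absorbing a small slope, as we do in Section~\ref{sec:proof-inf}. What we add is that one explicit chord supplies this slope with no iteration, and that for finite $p$ a covariance identity makes the sharp under-sampling bound unnecessary. Bounding a variance through the sign of a product is a classical device, used for instance in the inequality of \citet{BD00}.

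\subsection{Organization of the paper and notation}

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:regret} states the bounds, Section~\ref{sec:instantiation} works out an example, and Section~\ref{sec:proofs} gives the proofs. Vectors are bold, $[G]=\{1,\dots,G\}$, and sums and extrema over $g$ range over $[G]$. We write $\alpha:=2p/(p+1)$. When $p=\infty$, we set $\alpha=2$ and $1/p=0$.

\section{Problem formulation}\label{sec:problem}

Each group $g\in[G]$ has an unknown distribution $\mathcal D_g$ with variance $\sigma_g^2\in(0,\infty)$, belonging to a known class $\mathcal H$. No assumption is made on $\mathcal H$. In each of $T\ge G$ rounds, the analyst picks a group and receives a fresh independent sample from it. Let $n_{g,t}$ count the samples from group $g$ after $t$ rounds, and write $\bs n_T=(n_{g,T})_{g}$. For $p\in[1,\infty]$, the objective, the benchmark, and the normalized regret are
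\[
R_p(\bs n):=\Big\|\Big(\frac{\sigma_g^2}{n_g}\Big)_{g}\Big\|_p,\qquad
R_p^*:=\min_{\bs n\in(0,\infty)^G:\ \sum_g n_g=T}R_p(\bs n),\qquad
\Reg_{p,T}:=\mathbb E\Big[\frac{R_p(\bs n_T)}{R_p^*}-1\Big].
\]
The benchmark has a well-known closed form, which we rederive in Section~\ref{sec:relative}. Put
\[
\Sigma:=\sum_g\sigma_g^\alpha,\qquad \lambda_g:=\frac{\sigma_g^\alpha}{\Sigma},\qquad n_g^*:=\lambda_gT .
\]

\begin{lemma}[Optimal allocation]\label{lem:benchmark}
For every $p\in[1,\infty]$, we have $R_p^*=R_p(\bs n^*)=\Sigma^{1+1/p}/T$.
\end{lemma}

\section{Variance-UCB algorithm}\label{sec:algorithm}

A \emph{UCB-procedure} is any rule that computes a number $\UCB_{g,t}$ from $\mathcal H$ and the samples of group $g$ available after $t$ rounds. It is intended to be an upper bound on $\sigma_g$. Given such a procedure, Variance-UCB samples in round $t+1$ from a group
\begin{equation}\label{eq:rule}
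X_{t+1}\in\operatorname*{argmax}_{g}\ \frac{\UCB_{g,t}^{\,\alpha}}{n_{g,t}},
\end{equation}
with arbitrary tie-breaking. A group with no samples has index $+\infty$, so the first $G$ rounds visit every group once. After round $T$, the algorithm reports the sample mean of each group.

\section{Regret analysis for Variance-UCB}\label{sec:regret}

\subsection{Admissible width and decision error}

The next two definitions are those of \citet{ACE25}, except that our class of widths is slightly larger: we allow the value $+\infty$ and do not ask for differentiability.

\begin{definition}[Admissible width]
A family of deterministic functions $\w_g:[0,\infty)\to[0,\infty]$, $g\in[G]$, is \emph{admissible} if each $\w_g$ is non-increasing, is convex, and tends to $0$ at infinity. The associated \emph{confidence event} is
\[
\A:=\big\{\sigma_g\le\UCB_{g,t}\le\sigma_g\big(1+\w_g(n_{g,t})\big)\ \text{ for all } g\in[G] \text{ and } G\le t<T\big\}.
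\]
\end{definition}

The original paper imposes these inequalities for all $t\ge1$. That can only increase $\mathbb P(\A^{\sf c})$, so our bounds also hold for its event.

\begin{definition}[Decision error]
For real $k\ge1$, let $v_g(k):=(1+\w_g(k-1))^\alpha-1$, and set
\[
w_{1,p}:=\sum_g\lambda_g\,v_g(n_g^*),\qquad w_{2,p}:=\Big(\sum_g\lambda_g\,v_g(n_g^*)^2\Big)^{1/2}.
\]
The \emph{decision error} is $\bar w_\infty:=w_{1,\infty}$ for $p=\infty$, and $\bar w_p:=(w_{1,p}^2+w_{2,p}^2)^{1/2}$ for $p<\infty$.
\end{definition}

To state explicit bounds, we add to $v_g$ the relative cost of rounding by one sample:
\begin{equation}\label{eq:beta}
e_g(k):=v_g(k)+\frac1{n_g^*},\qquad\qquad \beta_T:=\max_g\,e_g(n_g^*/2),
\end{equation}
with $\beta_T:=\infty$ if some $n_g^*<2$. Each $e_g$ is positive and non-increasing. It is also convex, because $\w_g$ is convex and $u\mapsto(1+u)^\alpha$ is increasing and convex for $\alpha\ge1$.

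\subsection{Main regret bounds}

Both theorems hold for every instance, every UCB-procedure, and every admissible width.

\begin{theorem}[Infinite norm]\label{thm:inf}
Let $p=\infty$. If $\beta_T<1/3$, then Variance-UCB satisfies
\[
\Reg_{\infty,T}\le T\,\mathbb P(\A^{\sf c})+\frac{1}{1-3\beta_T}\Big(\bar w_\infty+\frac GT\Big).
\]
\end{theorem}

\begin{theorem}[Finite $p$-norms]\label{thm:fin}
Let $1\le p<\infty$. If $\beta_T<1$, then Variance-UCB satisfies
\[
\Reg_{p,T}\le T\,\mathbb P(\A^{\sf c})+\frac{p+1}{2\,(1-\beta_T)^{p+2}}\Big(w_{2,p}^2+2\beta_T\frac GT\Big).
\]
This bound remains true if the functions $\w_g$ are not convex.
\end{theorem}

These theorems contain the original ones. For a fixed instance and width, $n_g^*=\lambda_gT\to\infty$ and $\w_g$ vanishes at infinity, so $\beta_T\to0$ as $T\to\infty$. Theorem~\ref{thm:inf} then gives \eqref{eq:target-inf}. Since $w_{2,p}\le\bar w_p$ and eventually $2\beta_T\le1$, Theorem~\ref{thm:fin} gives \eqref{eq:target-fin}. The $o(1)$ terms do not depend on the UCB-procedure. The same conclusions hold when the width, the instance, or $G$ varies with $T$, provided that $\beta_T\to0$.

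\section{Instantiation of the regret bounds}\label{sec:instantiation}

We illustrate the use of horizon-dependent widths in the setting of Theorem 5.1 of \citet{ACE25}. The hypothesis below is their Assumption 5.1 at level $\epsilon=T^{-3}$, and $\hat\sigma_{g,t}$ denotes the sample standard deviation.

\begin{corollary}[Square-root widths]\label{cor:sqrt}
Fix an instance and known constants $\hat c_g>0$. Suppose that, for each $T$, with probability at least $1-G/T^2$ we have $|\hat\sigma_{g,t}-\sigma_g|\le\hat c_g\sqrt{3\log T/n_{g,t}}$ for all $g$ and all $G\le t<T$. Then the choice $\UCB_{g,t}=\hat\sigma_{g,t}+\hat c_g\sqrt{3\log T/n_{g,t}}$ yields
\begin{align*}
\Reg_{\infty,T}&\le(1+o(1))\,4\sqrt3\,\frac{\|\hat{\bs c}\|_1}{\|\bs\sigma\|_2}\sqrt{\frac{\log T}{T}},\\
\Reg_{p,T}&\le(1+o(1))\,\frac{24p^2}{p+1}\Big(\sum_g\frac{\hat c_g^2}{\sigma_g^2}\Big)\frac{\log T}{T},\qquad 1\le p<\infty.
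\end{align*}
\end{corollary}

\begin{proof}
Take $\w_g(n)=(2\hat c_g/\sigma_g)\sqrt{3\log T/n}$. Then $T\,\mathbb P(\A^{\sf c})\le G/T$, which is negligible in both bounds. Moreover, $\beta_T\to0$ and
\[
v_g(n_g^*)=(1+o(1))\,\frac{2\alpha\hat c_g}{\sigma_g}\sqrt{\frac{3\log T}{\lambda_gT}}.
\]
Substitute this into Theorem~\ref{thm:inf}, where $\alpha=2$ and $\sqrt{\lambda_g}=\sigma_g/\|\bs\sigma\|_2$, and into Theorem~\ref{thm:fin}, where $\frac{p+1}{2}\cdot12\alpha^2=\frac{24p^2}{p+1}$.
\end{proof}

Since $\|\hat{\bs c}\|_1\le\sqrt G\,\|\hat{\bs c}\|_2$, the first bound recovers theirs. The second replaces their coefficient $85p$ by one smaller than $24p$.

\section{Proofs of Theorems \ref{thm:inf} and \ref{thm:fin}}\label{sec:proofs}

We first write the objective in terms of the ratios $n_g/n_g^*$ (Section~\ref{sec:relative}). We then bound how far each ratio can lie above the smallest one (Section~\ref{sec:key}). Each theorem follows by averaging that bound (Sections~\ref{sec:proof-inf} and~\ref{sec:proof-fin}).

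\subsection{Relative allocation}\label{sec:relative}

For a positive allocation $\bs n$ with total $T$, define
\[
x_g:=\frac{n_g}{n_g^*},\qquad \rho:=\min_g x_g .
\]
Since $\sum_g\lambda_g=\sum_g\lambda_gx_g=1$, we have $\rho\le1\le\max_gx_g$.

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
Substituting $\sigma_g^2=(\Sigma\lambda_g)^{1+1/p}$ and $n_g=T\lambda_gx_g$ gives
\begin{equation}\label{eq:loss}
\frac{R_p(\bs n)}{\Sigma^{1+1/p}/T}=
\begin{cases}
\big(\sum_g\lambda_gx_g^{-p}\big)^{1/p}, & p<\infty,\\[2pt]
1/\rho, & p=\infty.
\end{cases}
\end{equation}
The right-hand side equals $1$ at $\bs n=\bs n^*$. It is never smaller than $1$, by Jensen's inequality when $p<\infty$ and by $\rho\le1$ when $p=\infty$.
\end{proof}

Thus \eqref{eq:loss} is a formula for $R_p(\bs n)/R_p^*$. From now on, $\bs n=\bs n_T$ is the final allocation of Variance-UCB. Every group is sampled at least once, so $\rho\ge1/T$, and \eqref{eq:loss} gives $R_p(\bs n)/R_p^*\le1/\rho\le T$. The event $\A^{\sf c}$ therefore contributes at most $T\,\mathbb P(\A^{\sf c})$ to the regret. It remains to show that, on $\A$, the quantity $R_p(\bs n)/R_p^*-1$ is at most the second term in each theorem.

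\subsection{Key argument: the last selection of a group}\label{sec:key}

\begin{lemma}[Distance to the smallest ratio]\label{lem:key}
On $\A$,
\begin{equation}\label{eq:key}
x_g-\rho\le e_g(n_g)\qquad\text{for every } g\in[G].
\end{equation}
In particular, $1-\rho\le\beta_T$.
\end{lemma}

\begin{proof}
If $n_g=1$, then $x_g=1/n_g^*\le e_g(n_g)$. Otherwise, let $t+1$ be the last round in which $g$ is selected, so that $G\le t<T$ and $n_{g,t}=n_g-1$. Let $h$ be a group with $x_h=\rho$. Then
\[
\frac{\sigma_h^\alpha}{n_h}\le\frac{\UCB_{h,t}^{\,\alpha}}{n_{h,t}}\le\frac{\UCB_{g,t}^{\,\alpha}}{n_{g,t}}\le\frac{\sigma_g^\alpha\,(1+v_g(n_g))}{n_g-1},
\]
where the first step uses $\A$ and $n_{h,t}\le n_h$, the second is the rule \eqref{eq:rule}, and the third uses $\A$. After multiplication by $T/\Sigma$, the two ends become $1/\rho$ and $(1+v_g(n_g))/(x_g-1/n_g^*)$. Hence
\[
x_g-\frac1{n_g^*}\le\rho\,(1+v_g(n_g))\le\rho+v_g(n_g),
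\]
which is \eqref{eq:key}. Finally, a group with $x_g\ge1$ has $n_g\ge n_g^*$, so $1-\rho\le x_g-\rho\le e_g(n_g)\le\beta_T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inf}}\label{sec:proof-inf}

Work on $\A$ and put $\theta:=2(1-\rho)$. By Lemma~\ref{lem:key}, $0\le\theta\le2\beta_T<1$. Every group satisfies $n_g\ge\rho n_g^*=(1-\theta)\,n_g^*+\theta\,n_g^*/2$. Since $e_g$ is non-increasing and convex, \eqref{eq:key} gives
\begin{equation}\label{eq:chord}
x_g-\rho\le(1-\theta)\,e_g(n_g^*)+\theta\,e_g(n_g^*/2)\le e_g(n_g^*)+2\beta_T(1-\rho).
\end{equation}
Average with the weights $\lambda_g$, and use $\lambda_g/n_g^*=1/T$:
\[
1-\rho\le\bar w_\infty+\frac GT+2\beta_T(1-\rho).
\]
Moving the last term to the left and using $\rho\ge1-\beta_T$, we obtain
\[
\frac{R_\infty(\bs n)}{R_\infty^*}-1=\frac{1-\rho}{\rho}\le\frac{\bar w_\infty+G/T}{(1-2\beta_T)(1-\beta_T)}\le\frac{\bar w_\infty+G/T}{1-3\beta_T}.
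\]
This proves Theorem~\ref{thm:inf}.\qed

\subsection{Proof of Theorem \ref{thm:fin}}\label{sec:proof-fin}

Work on $\A$. Because $\sum_g\lambda_g(x_g-1)=0$, we have
\begin{equation}\label{eq:cov}
V:=\sum_g\lambda_g(x_g-1)^2=\sum_g\lambda_g(x_g-1)(x_g-\rho).
\end{equation}
In the last sum, a group with $x_g<1$ contributes at most $0$. A group with $x_g\ge1$ has $n_g\ge n_g^*$, so \eqref{eq:key} and the monotonicity of $e_g$ give $0\le x_g-1\le x_g-\rho\le e_g(n_g^*)$. Therefore
\begin{equation}\label{eq:variance}
V\le\sum_g\lambda_g\,e_g(n_g^*)^2\le w_{2,p}^2+2\beta_T\frac GT,
\end{equation}
where the second step uses $e_g(n_g^*)^2-v_g(n_g^*)^2=\big(e_g(n_g^*)+v_g(n_g^*)\big)/n_g^*\le2\beta_T/n_g^*$.

The interval $[\rho,\infty)$ contains $1$ and every $x_g$, and on it the second derivative of $u\mapsto u^{-p}$ is at most $p(p+1)/\rho^{p+2}$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
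x_g^{-p}\le1-p\,(x_g-1)+\frac{p(p+1)}{2\rho^{p+2}}\,(x_g-1)^2 .
\end{equation}
The linear term vanishes when we average with the weights $\lambda_g$. By \eqref{eq:loss} and the inequality $(1+z)^{1/p}\le1+z/p$ for $z\ge0$,
\[
\frac{R_p(\bs n)}{R_p^*}-1\le\Big(1+\frac{p(p+1)}{2\rho^{p+2}}\,V\Big)^{1/p}-1\le\frac{p+1}{2\rho^{p+2}}\,V .
\]
Inserting \eqref{eq:variance} and $\rho\ge1-\beta_T$ proves the bound. Neither this argument nor Lemma~\ref{lem:key} uses convexity of the width, so the proof of Theorem~\ref{thm:fin} is complete.\qed

\section{Conclusion}

The general regret bounds for Variance-UCB follow from one fact: the ratio $n_g/n_g^*$ of a group exceeds the smallest such ratio by at most that group's own estimation and rounding error. For the infinite norm, convexity lets us evaluate these errors at the optimal allocation at the price of a factor $1+O(\beta_T)$. For finite norms, only the over-sampled groups enter the estimate, and monotonicity is enough. The algorithm is used only through its initialization and Lemma~\ref{lem:key}. Hence both theorems hold for any policy that samples every group and satisfies \eqref{eq:key} on $\A$.

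\end{document}
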